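\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\prob}{\mbox{MinConCD}}
\newcommand{\algo}{\textsc{Round}}

\title{A Short Proof that LP Rounding Generates\\ Near-Optimal Cluster Descriptors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering can be explained by giving each cluster a few tags that many of its objects carry, with no tag given to two clusters. Sambaturu et al.\ [AAAI 2020] showed that, when the objects have limited dependence, randomized rounding of a linear program yields a $(1/8,2)$--approximation for finding such descriptors. Their proof estimates the expected coverage and then invokes a tail bound of Janson and Ruci\'nski for dependent indicators. We prove the same theorem, for the same algorithm, from one short lemma. The argument is a double count followed by Markov's inequality, and it quotes no concentration theorem. It also shows that the three hypotheses of the theorem can be replaced by a single weaker one.
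\end{abstract}

\section{Introduction}
\label{sec:intro}

The output of a clustering method is more useful when one can say what sets each cluster apart. Davidson, Gourru and Ravi \cite{DGR} proposed doing this with \emph{tags}, which are attributes of the objects that played no part in the clustering. Each cluster receives a set of tags, called its \textbf{descriptor}, and an object is \emph{covered} if one of its tags lies in the descriptor of its own cluster. The descriptors must be disjoint and should use few tags in total.

Sambaturu, Gupta, Davidson, Ravi, Vullikanti and Warren \cite{SGD} introduced the version \prob{}, in which $M_\ell$ objects must be covered in cluster $C_\ell$, for each of the $k$ clusters. Their main theorem \cite[Theorem~1]{SGD} concerns a linear programming (LP) rounding algorithm, \algo{}. Under suitable hypotheses, with high probability it meets one eighth of every requirement at no more than twice the optimal cost. The difficulty lies in the coverage guarantee, since objects with a common tag are not covered independently.

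\smallskip
\noindent
\textbf{Our contributions.}

\noindent
(1) \textbf{A short proof.} We give a self-contained proof of this theorem, with the algorithm, hypotheses, constants and success probability unchanged (Section~\ref{sec:round}).

\noindent
(2) \textbf{A weaker hypothesis.} The proof needs only $M_\ell\ge 11\eta\ln(4k)$, where $\eta$ is the largest number of objects carrying one tag. For \algo{}, this threshold is the right one up to a constant factor (Section~\ref{sec:small}).

\smallskip
\noindent
\textbf{Our techniques.}
We reveal the tags one at a time and record how many new objects each tag would cover if it were chosen. An object that is never covered is counted at every one of its tags. Hence, by the LP constraints, on any outcome with poor coverage the tags offered a large expected gain and delivered a small one. The usual exponential product makes such an outcome unlikely. Each tag has its own independent coin, so the dependence between objects never has to be examined.

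\smallskip
\noindent
\textbf{Related work.}
We know of no proof of the theorem in the literature other than that of \cite{SGD}; later work on \prob{}, such as \cite{Liu}, concerns other objectives and solvers. The proof in \cite{SGD} first bounds the expected coverage from below. It then applies an inequality from \cite{JR}, which rests on splitting a dependency graph into independent classes and using a Chernoff bound in each class.

Several known methods could replace that second step. They include Janson's refinement of the splitting argument \cite{Janson}, estimates of high moments as in \cite{JOR}, and the read-$k$ bound of Gavinsky et al.\ \cite{GLSS}, proved from Shearer's lemma. The closest to our argument is the Chernoff bound for submodular functions of Chekuri, Vondr\'ak and Zenklusen \cite[Theorem~1.3]{CVZ}; see also \cite{Vondrak}. They too decompose the function into marginal gains, and they then decouple these by a correlation inequality. Their bound would also give Theorem~\ref{thm:small} below, up to the constant. All these methods control the deviation from the mean, so each requires an estimate of the mean as well as a device for handling dependence. We compare the coverage directly with the LP solution, outcome by outcome, and so need neither.

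The two ingredients of our lemma are classical. The counting inequality is the coverage case of the bound on an optimum by the current value plus marginal gains \cite{NWF,CCPV}. The exponential comparison of a sum with the sum of its conditional expectations goes back to Freedman \cite{Freedman}; see also Koufogiannakis and Young \cite[Lemma~10]{KY}. Adamczyk et al.\ \cite{AAMPZ} use a related potential, combining collected and remaining fractional value, for matroid contention resolution. Our contribution is the observation that the two ingredients alone prove the theorem. Both are derived in full below.

\section{Preliminaries}
\label{sec:prelims}

\noindent
\textbf{Notation and Definitions.}
We keep the notation of \cite{SGD} and write $[r]=\{1,\ldots,r\}$. The objects $s_1,\ldots,s_n$ are partitioned into clusters $C_1,\ldots,C_k$, where $n\ge k\ge2$. The set of tags is $T=[m]$, and $s_i$ carries the tags in $t_i\subseteq T$. Put
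\[
\eta=\max_{j\in T}\,|\{i: j\in t_i\}|,\qquad
\Delta=\max_{i\in[n]}\,|\{i': t_i\cap t_{i'}\ne\emptyset\}|.
\]
We exclude the trivial case in which no object has a tag. The tag sets of objects carrying a given tag all intersect, so $1\le\eta\le\Delta$. Logarithms are natural unless a base is shown. (Reading $\log$ as $\log_2$ in Theorem~\ref{thm:main} only strengthens its hypothesis.)

\smallskip
\noindent
\textbf{Problem statement.}
A solution is a tuple $X=(X_1,\ldots,X_k)$ of pairwise disjoint subsets of $T$. Its cost is $\sum_\ell|X_\ell|$, and its coverage in $C_\ell$ is
\[
Z_\ell=|\{s_i\in C_\ell: t_i\cap X_\ell\neq\emptyset\}|.
\]
Given requirements $M_1,\ldots,M_k$, the Minimum Constrained Cluster Description problem (\prob{}) asks for a cheapest solution with $Z_\ell\ge M_\ell$ for all $\ell$. Let $B^*$ be its cost, with $B^*=\infty$ if there is no such solution.

\smallskip
\noindent
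\textbf{Approximation algorithms.}
Even deciding whether the requirements can be met is \textbf{NP}-hard \cite{DGR}, so both coverage and cost are relaxed. An $(\alpha,\delta)$--approximation is a solution of cost at most $\delta B^*$ with $Z_\ell\ge\alpha M_\ell$ for all $\ell$.

\section{Algorithms}

\subsection{Algorithm \algo{}: a direct analysis}
\label{sec:round}

\noindent
\textbf{LP Formulation.}
The algorithm of \cite{SGD} starts from the following program, in which all variables lie in $[0,1]$.
\begin{align*}
(\mathcal P)\qquad \text{Minimize}\quad & \sum_{\ell}\sum_{j}x_\ell(j)\\
\text{subject to}\quad & \sum_{j\in t_i}x_\ell(j)\ge z(i) && (\ell\in[k],\ s_i\in C_\ell),\\
& \sum_{s_i\in C_\ell}z(i)\ge M_\ell && (\ell\in[k]),\\
& \sum_{\ell}x_\ell(j)\le1 && (j\in T).
\end{align*}
Any solution meeting the requirements gives a feasible point, with $x_\ell(j)$ indicating that $j\in X_\ell$ and $z(i)$ indicating that $s_i$ is covered. Thus the optimal value $B$ of $(\mathcal P)$ is at most $B^*$. Algorithm~\ref{alg:round} restates \algo{}. Any $X$ that it returns is a $(1/8,2)$--approximation, so we only have to bound the probability of failure.

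\begin{algorithm}[ht]
\DontPrintSemicolon
If $(\mathcal P)$ is infeasible, report this and stop. Otherwise compute an optimal point $(x^*,z^*)$, of value $B$.\;
\For{$4\ln n$ independent rounds}{
Start with empty sets $X_1,\ldots,X_k$. Independently for each tag $j$, put $j$ into at most one of them, choosing $X_\ell$ with probability $x^*_\ell(j)/2$.\;
If $\sum_\ell|X_\ell|\le 2B$ and $Z_\ell\ge M_\ell/8$ for all $\ell$, return $X$.\;
}
Report failure.\;
\caption{Algorithm \algo{} of \cite{SGD}}
\label{alg:round}
\end{algorithm}

\begin{lemma}
\label{lem:tail}
In any round of \algo{}, and for each $\ell\in[k]$,
\[
\Pr[Z_\ell<M_\ell/8]\le\exp\Big(-\frac{3M_\ell}{32\eta}\Big).
\]
\end{lemma}

\begin{proof}
Let $\xi_j$ be the indicator of $j\in X_\ell$. The variables $\xi_1,\ldots,\xi_m$ are independent, with means $p_j=x^*_\ell(j)/2$. Let $g_j$ be the number of objects of $C_\ell$ that carry tag $j$ but no tag of $X_\ell$ smaller than $j$. Then $0\le g_j\le\eta$, and $g_j$ is determined by $\xi_1,\ldots,\xi_{j-1}$.

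Counting each covered object at its first chosen tag gives $Z_\ell=\sum_j g_j\xi_j$. An uncovered object $s_i\in C_\ell$ is counted in $g_j$ for \emph{every} $j\in t_i$. So, on every outcome, the constraints of $(\mathcal P)$ give
\[
M_\ell\;\le\;\sum_{s_i\in C_\ell}z^*(i)
\;\le\; Z_\ell+\sum_{\substack{s_i\in C_\ell\\ \text{uncovered}}}\;\sum_{j\in t_i}2p_j
\;\le\; Z_\ell+2\sum_j g_jp_j .
\]
Put $W_j=\exp\big(g_j(p_j/2-\xi_j)/\eta\big)$. Whenever $Z_\ell<M_\ell/8$, it follows that
\begin{equation}
\label{eq:large}
W_1\cdots W_m\;\ge\;\exp\Big(\frac{(M_\ell-Z_\ell)/4-Z_\ell}{\eta}\Big)\;>\;\exp\Big(\frac{3M_\ell}{32\eta}\Big).
\end{equation}

On the other hand, $e^{-v}\le1-v/2$ for $v\in[0,1]$. Applying this with $v=g_j\xi_j/\eta$, and then using $1-y\le e^{-y}$, we get
\[
E[W_j\mid\xi_1,\ldots,\xi_{j-1}]\;\le\;\exp\Big(\frac{g_jp_j}{2\eta}\Big)\Big(1-\frac{g_jp_j}{2\eta}\Big)\;\le\;1 .
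\]
Averaging over $\xi_m,\ldots,\xi_1$ in turn gives $E[W_1\cdots W_m]\le1$. The lemma follows from \eqref{eq:large} and Markov's inequality.
\end{proof}

\begin{theorem}[{Sambaturu et al.\ \cite[Theorem~1]{SGD}}]
\label{thm:main}
Let $a\in(0,1]$ and $d\le a^2/576$. Consider an instance of \prob{} for which $(\mathcal P)$ is feasible and
(1)~$M_\ell\ge a|C_\ell|$ for all $\ell\in[k]$,
(2)~$\Delta+1\le\min_\ell d|C_\ell|/\log n$, and
(3)~$k\le n/4$.
Then \algo{} returns a $(1/8,2)$--approximation with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Conditions (1) and (2) give $M_\ell\ge(a/d)(\Delta+1)\ln n\ge576\,\eta\ln n$. Since $n\ge4k$, we have in particular
\begin{equation}
\label{eq:condition}
M_\ell\ge 11\,\eta\ln(4k)\qquad\text{for all }\ell\in[k].
\tag{$*$}
\end{equation}
Consider one round. By Lemma~\ref{lem:tail} and \eqref{eq:condition}, each cluster has $Z_\ell<M_\ell/8$ with probability at most $1/(4k)$. The expected cost is $B/2$, so by Markov's inequality the cost exceeds $2B$ with probability at most $1/4$. The round therefore fails with probability at most $k/(4k)+1/4=1/2$. The rounds are independent, and $\lfloor4\ln n\rfloor\ge\log_2n$ for $n\ge2$, so they all fail with probability at most $1/n$.
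\end{proof}

\subsection{Algorithm \algo{} when $M_\ell$ is small compared with $|C_\ell|$}
\label{sec:small}

For requirements with $M_\ell=o(|C_\ell|)$, a second rounding algorithm is given in \cite{SGD}, with cost factor $\eta$ in place of $2$. The proof above used conditions (1)--(3) only to obtain \eqref{eq:condition}. It therefore also proves the following statement about \algo{} itself, in which the cluster sizes and $\Delta$ do not appear.

\begin{theorem}
\label{thm:small}
If $(\mathcal P)$ is feasible and $M_\ell\ge11\eta\ln(4k)$ for all $\ell\in[k]$, then \algo{} returns a $(1/8,2)$--approximation with probability at least $1-1/n$.
\end{theorem}

The order $\eta\log k$ of this threshold cannot be lowered without changing the algorithm.

\begin{proposition}
For all integers $\eta,r\ge1$ there is a feasible instance with $k=4^r$ clusters, each with $M_\ell=|C_\ell|=\eta\log_4k$, in which every tag is carried by $\eta$ objects and a round of \algo{} succeeds with probability at most $e^{-\sqrt k}$.
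\end{proposition}

\begin{proof}
Let each cluster consist of $r$ groups of $\eta$ objects. Each group has its own tag, which is the only tag of its objects. The constraints force $x^*_\ell(j)=1$ for the $r$ tags of $C_\ell$. Hence the events $Z_\ell=0$ are independent, each of probability $2^{-r}$. A round succeeds only if none of them occurs, which has probability $(1-2^{-r})^k\le e^{-\sqrt k}$.
\end{proof}

These instances have $n=k\eta r$. For fixed $\eta$ and $r\to\infty$, all $4\ln n$ rounds thus fail with probability tending to $1$.

\section{Conclusions}

The guarantee for \algo{} follows from counting coverage tag by tag and comparing it with the LP solution on each outcome. The only feature of the tag sets that enters is the largest number of objects sharing a tag. Lemma~\ref{lem:tail} also looks at a single descriptor at a time. It therefore holds for any rounding that chooses the tags of each descriptor independently with the same probabilities, however the different descriptors are coupled.

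\begin{thebibliography}{99}
\bibitem{Freedman}
D.~Freedman.
Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.
\emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\end{document}
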